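# A Short Proof That BFGS Cannot Stall on a Ridge

Claude

*Autonomous unpublished manuscript*

**Abstract** Lewis and Zhang showed that the Broyden–Fletcher–Goldfarb–Shanno method, with an Armijo–Wolfe line search, cannot converge to a nonstationary point of a maximum of two affine functions, provided that the initial matrix is positive definite and the function is differentiable at each iterate. This paper derives their result, in any dimension, from two one-line estimates. The same estimates apply to the Davidon–Fletcher–Powell update and to the unscaled limited-memory method. We also give a short proof, with an explicit iteration bound, of the finite termination theorem of Xie and Wächter, which assumes in addition a positive Armijo parameter and linearly independent gradients for the two pieces.

**Keywords** BFGS · Nonsmooth · Wolfe condition · Secant condition · Limited memory

**Mathematics Subject Classification** 90C30 · 90C53 · 65K05

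## 1 Introduction

We consider the Broyden–Fletcher–Goldfarb–Shanno (BFGS) method on a *ridge*, meaning a maximum of two affine functions. Powell [1] established convergence of the method for smooth convex functions with bounded level sets, and the experiments of Lewis and Overton [2] indicate that it often works without smoothness. Ridges make a natural first test, because they can already defeat steepest descent. Lewis and Zhang [3, Proposition 4.2] proved that BFGS passes this test, in the following sense.

> No infinite sequence of BFGS iterates for the function $|u|+v$, generated with an Armijo–Wolfe line search and avoiding the line $u=0$, can converge.

Their proof computes the entries of the inverse Hessian approximation, compares the two components of the search direction, and expands the whole sequence of updates as a sum of matrix products. They remark that the idea extends to all ridges on $\mathbb{R}^n$.

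Later work strengthens or varies this result. For a positive Armijo parameter, Xie and Wächter [4] proved that the method terminates finitely, through a longer analysis of several coupled scalar recurrences. Asl and Overton [5] showed, by a coordinate calculation, that unscaled memoryless BFGS also succeeds on a family of ridges. Xie [6] treats much wider classes of convex functions, combining inequalities for principal minors with estimates along directions orthogonal to the gradient jumps. That work highlights the role of the affine hull of the active gradients, and shows that BFGS can converge to a nonstationary point where three affine pieces meet.

Our aim is a minimal proof of the Lewis–Zhang result. It consists of a lower and an upper bound on one number, the squared length of the gradient in the current metric. The lower bound holds because the update never brings the line through the two gradients closer to the origin. The upper bound is the Wolfe condition, rewritten using the secant condition. Both have antecedents in [3]: the first replaces the bound there on a diagonal matrix entry, and the second uses an identity that appears in coordinates in both [3] and [4]. In the form given here they need no matrix entries, product expansion, determinants, or reduction to a standard ridge.

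Section 2 fixes notation. Section 3 contains the proof, and then applies it to other updates. Section 4, which the main result does not need, treats finite termination.

## 2 BFGS Sequences

Fix parameters $0\le c_1<c_2<1$, a point $x_0\in\mathbb{R}^n$, and a symmetric positive definite matrix $H_0$. For a function $f:\mathbb{R}^n\to\mathbb{R}$, write $g_k:=\nabla f(x_k)$. Each iteration sets

$$p_k:=-H_kg_k,\qquad s_k:=\alpha_kp_k,\qquad x_{k+1}:=x_k+s_k,\qquad y_k:=g_{k+1}-g_k,$$

where the step length $\alpha_k>0$ satisfies the *Armijo* and *weak Wolfe* conditions

$$f(x_{k+1})\le f(x_k)+c_1g_k^Ts_k, \tag{1}$$

$$y_k^Tp_k\ge(1-c_2)\,g_k^TH_kg_k. \tag{2}$$

(Inequality (2) rearranges the usual form $g_{k+1}^Tp_k\ge c_2g_k^Tp_k$.) The matrix is then updated by

$$H_{k+1}:=V_kH_kV_k^T+\frac{s_ks_k^T}{s_k^Ty_k},\qquad\text{where}\quad V_k:=I-\frac{s_ky_k^T}{s_k^Ty_k}. \tag{3}$$

Borrowing the terminology of [7], we call $x_0,x_1,\ldots$ a *BFGS sequence* if it arises in this way and $f$ is differentiable, with nonzero gradient, at every iterate. Any rule for choosing the step lengths is allowed, including the line search used in [3].

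We need two standard facts [8, Chap. 6]. By induction, (2) gives $s_k^Ty_k>0$ and (3) keeps the matrices positive definite. Secondly, since $V_k^Ty_k=0$, we have the *secant condition* $H_{k+1}y_k=s_k$.

## 3 BFGS on a Ridge

From now on, $f$ is the maximum of two affine functions on $\mathbb{R}^n$, with gradients $a$ and $b$.

### 3.1 The Main Result

**Proposition 3.1** (No stalling) *If an infinite BFGS sequence for a ridge $f$ converges, then its limit minimizes $f$. In particular, no infinite BFGS sequence for $|u|+v$ converges.*

*Proof* By (2) we have $y_k\neq0$, so the gradients $g_k$ alternate between $a$ and $b\ne a$, and $y_k=-y_{k-1}$. Let $L$ be the line through $a$ and $b$, and let $\mu:=\min_{w\in L}w^TH_0w$.

The map $V_k^T$ adds to each vector a multiple of $y_k$, so it sends $L$ into $L$. Since $w^TH_{k+1}w\ge(V_k^Tw)^TH_k(V_k^Tw)$ by (3), induction gives

$$w^TH_kw\ge\mu\qquad(w\in L,\ k\ge0). \tag{4}$$

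On the other hand, the Wolfe and secant conditions give

$$(1-c_2)\,g_k^TH_kg_k\;\le\;y_k^Tp_k\;=\;y_{k-1}^TH_kg_k\;=\;s_{k-1}^Tg_k\qquad(k\ge1). \tag{5}$$

If $x_k\to\bar x$, then $s_{k-1}^Tg_k\to0$. Since $g_k\in L$, inequalities (4) and (5) force $\mu=0$, and hence $0\in L$.

This settles the case $|u|+v$, where $L$ is the line $v=1$. In general, (5) also shows $s_0^Tg_0<0<s_0^Tg_1$, so the point $0\in L$ lies between $a$ and $b$. By alternation, both pieces are active at $\bar x$. Thus $0\in[a,b]=\partial f(\bar x)$, and $\bar x$ is a minimizer. □

The Armijo condition played no part. The proof is also quantitative: when $0\notin L$, every step of an infinite sequence has length at least $(1-c_2)\mu/\max\{\|a\|,\|b\|\}>0$.

### 3.2 Other Updates

Beyond positive definiteness and the secant condition, the only property of the update that we used was (4). Several other methods share it. The *unscaled limited-memory* method, with memory $m\ge1$, obtains $H_k$ by applying (3) to the fixed matrix $H_0$, using just the last $\min\{k,m\}$ pairs $(s_j,y_j)$. The Davidon–Fletcher–Powell (DFP) method uses

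$$H_{k+1}:=H_k-\frac{H_ky_ky_k^TH_k}{y_k^TH_ky_k}+\frac{s_ks_k^T}{s_k^Ty_k}. \tag{6}$$

Under (2), both methods generate positive definite matrices satisfying the secant condition [8, Chaps. 6 and 7].

**Proposition 3.2** *Proposition 3.1 also holds for the unscaled limited-memory method, and for any method whose updates are convex combinations of (3) and (6). For all these methods, if $a$ and $b$ are linearly independent, then $\mu>0$, and every infinite sequence of iterates satisfies*

$$f(x_{k+1})\le f(x_k)-c_1\mu\qquad(k\ge0).$$

*Proof* For the first claim we need only check (4). In the limited-memory case, $H_k$ comes from $H_0$ through BFGS updates with vectors $y_j$ parallel to $L$, so the previous induction applies. The update (6) satisfies

$$w^TH_{k+1}w\;\ge\;w^TH_kw-\frac{(w^TH_ky_k)^2}{y_k^TH_ky_k}\;=\;\min_{t\in\mathbb{R}}\,(w+ty_k)^TH_k(w+ty_k),$$

so it preserves (4), and hence so do convex combinations of (3) and (6).

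Linear independence implies $0\notin L$, so $\mu>0$. By (5) we have $g_k^Tp_{k+1}=g_{k+2}^Tp_{k+1}>0$. Therefore

$$-g_k^Ts_k=-g_k^TH_{k+1}y_k=g_k^TH_{k+1}g_k+g_k^Tp_{k+1}>\mu,$$

and (1) completes the proof. □

For the functions $\lambda|x^{(1)}|+\sum_{i=2}^nx^{(i)}$, with $\lambda>0$ and $H_0=I$, we have $\mu=n-1$. The case $m=1$ then recovers the decrease per iteration found by Asl and Overton [5, Theorem 3.1]. The minimum over $t$ displayed above also appears in the study of DFP on smooth functions in [9].

## 4 Finite Termination

We return to the full BFGS method and bring in the Armijo condition. Suppose that $a$ and $b$ are linearly independent, so the Gram determinants

$$D_k:=(a^TH_ka)(b^TH_kb)-(a^TH_kb)^2$$

are positive. Let $\delta$ be the absolute difference between the two affine pieces at $x_0$, and define

$$\kappa:=\frac{\delta\,|(a-b)^TH_0g_0|}{D_0}.$$

The next result is a quantitative form of [4, Theorem IV.1]. The use of $D_k$, its recurrence, and the idea of a decreasing ratio bounded below by one all come from [4]. We modify the ratio and show that it decreases geometrically, which makes the limiting arguments of that paper unnecessary.

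**Proposition 4.1** *Suppose that $c_1>0$ and that $a$ and $b$ are linearly independent. Any BFGS sequence $x_0,\ldots,x_N$ with $N\ge3$ satisfies $(1-c_1)^{N-3}\kappa>1$. In particular, there is no infinite BFGS sequence.*

*Proof* As before, the gradients alternate. For $0\le k<N$, put $A_k:=-g_k^Ts_k>0$ and $C_k:=g_{k+1}^Ts_k$, so that $s_k^Ty_k=A_k+C_k$. Put also $C_{-1}:=y_0^Tp_0$. By (2) and (5), we have $C_{k-1}=y_k^Tp_k>0$ for $0\le k<N$.

We first compute $D_{k+1}$. Let $\tau:=A_k/s_k^Ty_k$ and $z:=g_k+\tau y_k$, so that $z^Ts_k=0$. Then $z$ is orthogonal to $g_k$ in the inner product defined by $H_k$, and to $y_k$ in that defined by $H_{k+1}$. Moreover, $z^TH_{k+1}z=z^TH_kz$ by (3). The Gram determinants of these two orthogonal pairs are

$$\tau^2D_k=(z^TH_kz)(g_k^TH_kg_k)\qquad\text{and}\qquad D_{k+1}=(z^TH_kz)(s_k^Ty_k).$$

Dividing gives $D_{k+1}/D_k=A_k/C_{k-1}$. We can therefore define

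$$\Psi_k:=\frac{C_{k-1}C_k}{D_k}=\frac{A_kC_k}{D_{k+1}}\qquad(0\le k<N).$$

For $k\le N-2$, the same piece is active at $x_k$ and $x_{k+2}$, so (1) implies

$$C_{k+1}-A_k=g_k^T(s_k+s_{k+1})=f(x_{k+2})-f(x_k)\le-c_1A_k.$$

Multiplying by $C_k/D_{k+1}>0$ shows $\Psi_{k+1}\le(1-c_1)\Psi_k$.

For $k\le N-3$ we know $C_{k+1}>0$, and so

$$g_{k+1}^TH_{k+1}g_{k+1}=y_{k+1}^Tp_{k+1}-g_{k+2}^Tp_{k+1}=C_k-\frac{C_{k+1}}{\alpha_{k+1}}<C_k.$$

Computing $D_{k+1}$ from the pair $g_{k+1},y_k$, using the secant condition, we obtain

$$D_{k+1}<C_k(A_k+C_k)-C_k^2=A_kC_k.$$

Thus $\Psi_k>1$.

Finally, $C_0-\delta=f(x_1)-f(x_0)\le0$, so $\Psi_0\le\kappa$. We conclude that $1<\Psi_{N-3}\le(1-c_1)^{N-3}\kappa$. □

If $f$ is bounded below along the search ray, then any step ending just beyond the kink satisfies (1) and (2). Hence a BFGS sequence that cannot be extended has found a direction along which $f$ decreases to $-\infty$.

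Unlike Proposition 3.1, this result needs $c_1>0$. For $f=|u|+v$ and $c_1=0$, substitution in (1)–(3) shows that

$$x_k=2^k\begin{bmatrix}(-1)^k\\-1\end{bmatrix},\qquad H_k=\frac{2^k}{12}\begin{bmatrix}9&-3(-1)^k\\-3(-1)^k&5\end{bmatrix},\qquad\alpha_k=6$$

define an infinite BFGS sequence, along which $f$ is constantly zero.

## 5 Conclusions

On a ridge with linearly independent gradients, the BFGS update keeps the gradient bounded away from zero in the current metric. The Wolfe and secant conditions, on the other hand, bound its squared length by a multiple of the previous step length, so the steps cannot shrink to zero. Estimate (4) holds equally when all the gradients lie in any affine subspace, but estimate (5) relies on their alternation. Xie's counterexample [6] shows that, with more pieces, some further hypothesis is necessary.

## References

1. Powell, M.J.D.: Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In: Nonlinear Programming. SIAM-AMS Proceedings 9, pp. 53–72. American Mathematical Society, Providence (1976)
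2. Lewis, A.S., Overton, M.L.: Nonsmooth optimization via quasi-Newton methods. Math. Program. **141**, 135–163 (2013)
3. Lewis, A.S., Zhang, S.: Nonsmoothness and a variable metric method. J. Optim. Theory Appl. **165**, 151–171 (2015)
4. Xie, Y., Wächter, A.: On the convergence of BFGS on a class of piecewise linear non-smooth functions. arXiv:1712.08571 (2017)
5. Asl, A., Overton, M.L.: Memoryless BFGS on a nonsmooth convex function: two new results. arXiv:2611.10284 (2026)
6. Xie, Y.: BFGS on convex nonsmooth functions: convergence and failure. arXiv:2611.39599 (2026)
7. Guo, J., Lewis, A.S.: BFGS convergence to nonsmooth minimizers of convex functions. arXiv:1703.06690 (2017)
8. Nocedal, J., Wright, S.J.: Numerical Optimization, 2nd edn. Springer, New York (2006)
9. Liu, B., Wang, Z., Wen, Z., Zhang, L., Yuan, Y.: On the nonconvergence of the DFP method. arXiv:2608.21708 (2026)
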